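# The Order of Consistent Generalized Outcome Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized outcome scoring rule (GOSR) adds up $K$ scores over the votes and decides by comparing the totals. Xia characterized the GOSRs that are consistent estimators of a given ranking model. We ask how small the *order* $K$ of such a rule can be.

For identifiable models with $m!$ outcomes, where $m$ is the number of alternatives, the maximum likelihood estimator has order $m!$, and in the worst case this is optimal up to a constant factor. Our main result concerns *neutral* identifiable models: each has a consistent GOSR of order at most $(m!)^{1/4+o(1)}$, and some have none of order less than $(m!)^{1/4-o(1)}$. If the rule must itself be neutral away from ties, the worst-case order becomes $(m!)^{1/2+o(1)}$. This last bound is attained by a model that has a non-neutral consistent GOSR of order polynomial in $m$.

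## 1 Introduction

When votes are noisy observations of a ground truth, a voting rule is an estimator. The least one can ask of it is *consistency*: the probability of a correct answer should tend to one as votes accumulate.

Xia [11] studied consistency for *generalized outcome scoring rules (GOSRs)*. Such a rule turns each vote into a vector of $K$ scores, adds the vectors, and chooses an outcome from the way the $K$ totals are ordered. He determined which GOSRs are consistent for a given model. He also showed that for *neutral* models, in which the names of the alternatives play no role, the uniformly randomized maximum likelihood estimator (MLE) is minimax under the 0-1 loss.

These results place no limit on $K$, the *order* of the rule. The MLE with deterministic tie-breaking is a GOSR with one score per outcome, so it uses $m!$ scores to rank $m$ alternatives. For the Mallows model this is wasteful, because the Borda rule is consistent with $m$ scores [2]. It is natural to hope that neutrality always permits such a saving once we settle for consistency. We determine how far the saving can go.

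Our results are summarized below. Each entry is the smallest order of a consistent GOSR, maximized over the identifiable models in the class.

| Models | Rules | Worst-case order | Theorems |
|---|---|---|---|
| arbitrary, with $m!$ outcomes | all GOSRs | $\Theta(m!)$ | 1 |
| neutral | GOSRs neutral away from ties | $(m!)^{1/2+o(1)}$ | 2, 5 |
| neutral | all GOSRs | $(m!)^{1/4+o(1)}$ | 2, 4 |

The main technical contribution is the lower bound in the last row. It allows arbitrary real scores, an arbitrary decision function and arbitrarily slow convergence, and it assumes no symmetry of the rule. It rests on a geometric fact (Theorem 3): certain irreducible representations of the symmetric group have an orbit of which no hyperplane contains more than a $(m!)^{-1/2+o(1)}$ fraction.

The model in this lower bound is not explicit, and some of its distributions are very close together. The closeness is unavoidable (Proposition 1). In contrast, the hard model in the second row can be learned from polynomially many votes and has a consistent GOSR of polynomial order. There, the whole cost comes from asking the rule to treat the alternatives equally.

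### 1.1 Related Work

GOSRs extend the generalized scoring rules of Xia and Conitzer [13], and their theory was developed further in [12]. The closest work to ours, besides [11], is by Xia and Conitzer [14], who related the order of a rule to its number of locally consistent components. Their bounds concern representations of a fixed rule, whereas ours must hold for every rule that is consistent for a model. For that problem we know of no earlier general bounds beyond the immediate ones: $K!$ must be at least the number of outcomes, and one score per outcome suffices. We use the view of these rules as hyperplane arrangements, due to Mossel, Procaccia and Rácz [9].

Hyperplane sections of orbits were studied by Huang, McKinnon and Satriano [6]. They showed that for a generic vector in $\mathbb R^m$, the largest number of its permutations on a hyperplane through the origin is $(m-1)!$. Malikiosis and Oussa [8] constructed orbits in linearly general position for some semidirect products of cyclic groups. Theorem 3 gives an approximate form of general position for large representations of the symmetric group.

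We borrow three tools: the minimum weight of Specht modules, found by Liebler and Zimmermann [7]; the character bound of Fomin and Lulov [4]; and the iterated noncommutative Khintchine inequality, which goes back to Haagerup and Pisier [5] and which we use in the form given by Bandeira et al. [1]. Proposition 1 applies hashing by stable distributions [3].

## 2 Preliminary

Let $G=S_m$ and $N=m!$. After fixing a reference ranking, we identify votes with elements of $G$, so that renaming the alternatives is left multiplication. A *profile* is identified with its vector of vote counts in $\mathbb R^G$. All $o(1)$ terms refer to $m\to\infty$. In particular, $e^{O(m\log\log m)}=N^{o(1)}$.

A *parametric ranking model* $\mathcal M=(\mathcal O,\vec\pi)$ consists of a finite outcome set $\mathcal O$ and an everywhere positive distribution $\pi_o\in\mathbb R^G$ for each $o\in\mathcal O$. It is *identifiable* if these distributions are distinct. It is *neutral* if $G$ acts transitively on $\mathcal O$ and $\pi_{so}(sh)=\pi_o(h)$ for all $s,h\in G$ and $o\in\mathcal O$. This is Definition 10 of [11] for the 0-1 loss, and it implies $|\mathcal O|\le N$.

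**Definition 1 ([11])** *A GOSR of order $K$ consists of distinct linear functionals $f=(f_1,\dots,f_K)$ on $\mathbb R^G$ and a map $g$ from total preorders on $\{1,\dots,K\}$ to $\mathcal O$. Its output on $x\in\mathbb R^G$ is $\mathrm{GOS}(x)=g(\mathrm{Order}_f(x))$, where $\mathrm{Order}_f(x)$ compares the numbers $f_i(x)$. It is* consistent *for $\mathcal M$ if $\Pr(\mathrm{GOS}(P_n)=o)\to1$ for every $o$, where $P_n$ consists of $n$ independent votes from $\pi_o$.*

A vector $x$ is *tie-free* if the numbers $f_i(x)$ are distinct. Almost every vector is tie-free. A preorder *extends* another if it keeps all of its strict comparisons.

**Definition 2** *When $G$ acts on $\mathcal O$, a GOSR is* neutral *if $\mathrm{GOS}(sP)=s\,\mathrm{GOS}(P)$ whenever the profiles $P$ and $sP$ are both tie-free.*

Some exemption is needed, since the profile that contains each ranking once is fixed by all of $G$.

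We use standard facts about symmetric groups [10]. For a partition $\nu$ of $r$, let $V_\nu$ be the corresponding real orthogonal irreducible representation of $S_r$, with dimension $d_\nu\le\sqrt{r!}$ and character $\chi_\nu$. There are at most $2^r$ partitions of $r$. We use the same letter for a permutation and its matrix. *Schur orthogonality* says that, under the uniform distribution on $S_r$, distinct matrix entries of these representations are orthogonal, and each entry of $V_\nu$ has mean square $1/d_\nu$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $H_k=\sum_{i\le k}1/i$.

## 3 The Order of Consistent GOSRs

The first lemma restates the part of the consistency criterion of [11] that we need.

**Lemma 1** *Fix a model and functionals $f$.*

*(1) A consistent GOSR outputs $o$ on all tie-free vectors sufficiently close to $\pi_o$.*

*(2) For a consistent GOSR and any $o\ne o'$, some difference $f_i-f_j$ is nonconstant on the segment $[\pi_o,\pi_{o'}]$ and vanishes at a point of it.*

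*(3) Suppose that every pair $o\neq o'$ has an* inversion*, that is, indices $i,j$ with $f_i(\pi_o)>f_j(\pi_o)$ and $f_i(\pi_{o'})<f_j(\pi_{o'})$. Then $g$ can be chosen to map all extensions of $\mathrm{Order}_f(\pi_o)$ to $o$, for every $o$, and any such choice is consistent.*

**Proof:** (1) Let $x$ be tie-free and so close to $\pi_o$ that its order extends that of $\pi_o$. Scale $x$ to have sum 1. The vectors with the same order as $x$ form an open convex cone whose closure contains $\pi_o$. This cone contains $\pi_o+n^{-1/2}(x'-\pi_o)$ for all $n\geq1$ and all $x'$ in a fixed neighborhood of $x$. Since $\pi_o$ is positive, $\sqrt n(P_n/n-\pi_o)$ converges to a Gaussian with full support on the vectors of sum zero. So $P_n$ lies in the cone with probability bounded away from zero, and the output there must be $o$.

(2) If $\pi_o$ and $\pi_{o'}$ had the same preorder, adding a small tie-free vector to both would contradict (1). Hence some $f_i-f_j$ has different signs in $\{-,0,+\}$ at the two endpoints.

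(3) No preorder extends both $\mathrm{Order}_f(\pi_o)$ and $\mathrm{Order}_f(\pi_{o'})$, so $g$ is well defined. Consistency follows from the law of large numbers. □

Without neutrality, the order of the MLE can be improved by at most a constant factor in the worst case.

**Theorem 1** *Let $m,T\ge2$. Every identifiable model with $T$ outcomes has a consistent GOSR of order $T$. For some such model, every consistent GOSR has order at least $(T-1)/4$.*

**Proof:** Take $f_o(x)=\sum_hx_h\ln\pi_o(h)$. By Gibbs' inequality, $f_o$ and $f_{o'}$ give an inversion for $o,o'$.

For the lower bound, let $k=\lfloor T/2\rfloor$ and let $K$ be the largest integer with $2K<k$. Let $Z\subseteq\mathbb R^k$ consist of the tuples for which there are $K$ affine functions $a_i+b_i\tau$ such that every coordinate is a crossing point $(a_j-a_i)/(b_i-b_j)$ with $b_i\ne b_j$. Then $Z$ is a finite union of images of rational maps in $2K<k$ variables, so it lies in the zero set of a nonzero polynomial. Choose disjoint nondegenerate closed intervals $I_1,\dots,I_k\subset(0,1)$ whose product misses $Z$.

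Parametrize a segment of positive distributions affinely by $\tau\in(0,1)$. Take as outcomes the endpoints of the intervals, and one more point if $T$ is odd. By Lemma 1(2), a consistent GOSR of order at most $K$ would give a point of $Z$ in the product. Thus the order is at least $k/2\ge(T-1)/4$. □

A large order is needed only when some of the distributions are close.

**Proposition 1** *If $|\mathcal O|\ge2$ and $\|\pi_o-\pi_{o'}\|_1\ge\eta>0$ for all $o\ne o'$, then there is a consistent GOSR of order $O(\eta^{-1}\log|\mathcal O|)$.*

**Proof:** Let $\gamma\in\mathbb R^G$ have independent standard Cauchy entries, and let $\tau$ be independent and uniform on $[-12,12]$. Then $\langle\gamma,\pi_o\rangle$ is standard Cauchy, and $\langle\gamma,\pi_o-\pi_{o'}\rangle$ is Cauchy with scale at least $\eta$. With probability at least $0.4$, the first has absolute value at most 10 and the second at least $\eta$. As $\eta\le2$, the functional $x\mapsto\sum_h(\gamma_h-\tau)x_h$ has strictly opposite signs at $\pi_o$ and $\pi_{o'}$ with probability at least $\eta/60$.

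Take $\lceil120\eta^{-1}\ln|\mathcal O|\rceil$ independent copies together with the zero functional. With positive probability every pair has an inversion. □

## 4 Consistent GOSRs for Neutral Models

We first realize each irreducible representation as a short code of large distance. Let $\beta=H_m^{-2m}=N^{-o(1)}$.

**Lemma 2** *For every partition $\lambda$ of $m$ there are a $G$-set $\Omega_\lambda$ with $|\Omega_\lambda|\le2\sqrt{N/\beta}$ and an equivariant embedding $V_\lambda\subseteq\mathbb R^{\Omega_\lambda}$ in which every nonzero vector has at least $\beta|\Omega_\lambda|$ nonzero coordinates.*

**Proof:** Let $a=\prod j$ and $b=\prod i$, with products over the cells $(i,j)$ of $\lambda$. The Specht module $V_\lambda$ is a space of functions on the $N/a$ tabloids of shape $\lambda$. By [7], every nonzero $y\in V_\lambda$ has support of size at least $b$.

For completeness, here is a proof by the standard footprint argument. Encode a tabloid as the vector $\omega\in\mathbb Z^m$ of row numbers. Let $e\in\mathbb Z_{\ge0}^m$ be lexicographically least with $\sum_\omega y(\omega)\omega^e\ne0$. The matrix with entries $\sum_\omega y(\omega)\omega^{c}\omega^{e-c'}$, indexed by integer vectors with $0\le c,c'\le e$ coordinatewise, is triangular with nonzero diagonal. Its rank is at most $|\mathrm{supp}\,y|$, so $|\mathrm{supp}\,y|\ge\prod_k(e_k+1)$.

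Let the partition $\mu$ list the multiplicities of the values in $e$. The function $\omega\mapsto\omega^e$ is fixed by a Young subgroup of type $\mu$ and has nonzero projection to $V_\lambda$. By Young's rule, $\lambda$ dominates $\mu$. Hence at most $\lambda_1+\dots+\lambda_i$ of the numbers $e_k+1$ are at most $i$, which gives $\prod_k(e_k+1)\ge b$.

Next, $\sum_{(i,j)\in\lambda}1/(ij)\le H_m^2$, so the inequality of arithmetic and geometric means gives $ab\ge(m/H_m^2)^m\ge\beta N$. If $a\ge b$, let $\Omega_\lambda$ be the set of tabloids. Its size is at most $\sqrt{N/\beta}$, and the relative support is at least $ab/N\ge\beta$.

If $a<b$, apply this to the conjugate partition $\lambda'$. Let $\Omega_\lambda=\Omega_{\lambda'}\times\{\pm1\}$, with $G$ acting on the second factor by the sign. The functions $(\omega,\epsilon)\mapsto\epsilon y(\omega)$ with $y\in V_{\lambda'}$ form a copy of $V_{\lambda'}\otimes\mathrm{sgn}\cong V_\lambda$ with the same relative supports. □

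**Theorem 2** *Every neutral identifiable model has a consistent neutral GOSR of order at most $N^{1/2}e^{O(m\log\log m)}$, and a consistent GOSR of order at most $N^{1/4}e^{O(m\log\log m)}$.*

**Proof:** For $v_\lambda\in V_\lambda$, the map $y_\lambda(x)=\sum_hx_h\,hv_\lambda$ from $\mathbb R^G$ to $V_\lambda\subseteq\mathbb R^{\Omega_\lambda}$ is equivariant. Every nonzero element of the group algebra acts as a nonzero operator on some $V_\lambda$. So for generic vectors $v_\lambda$, each pair $o\ne o'$ has a $\lambda$ for which $y=y_\lambda(\pi_o)$ and $y'=y_\lambda(\pi_{o'})$ differ. Our scores will be the functionals $x\mapsto y_\lambda(x)(\omega)$.

Fix such a pair and write $o'=so$, so that $y'=sy$. By Lemma 2, $y$ and $y'$ differ in at least $\beta|\Omega_\lambda|$ coordinates. The order of $s$ is at most the product of its cycle lengths, hence at most $2^m$. Therefore $y$ is nonconstant on at least $2^{-m}\beta|\Omega_\lambda|$ cycles of $s$ in $\Omega_\lambda$.

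On such a cycle, let $X$ be the set of maximizers of $y$. The maximizers of $y'$ form the set $sX$, which has the same size and is different. Any $\omega\in X\setminus sX$ and $\omega'\in sX\setminus X$ give an inversion. Thus $o,o'$ have at least $2^{-m}\beta|\Omega_\lambda|$ *disjoint* inversions in $\Omega_\lambda$.

**The neutral rule.** Use the set of all these functionals. It is $G$-invariant and has size at most $2^{m+1}\sqrt{N/\beta}$. The partial definition of $g$ in Lemma 1(3) is equivariant. A permutation that fixes a linear order of the functionals fixes each functional, and so fixes each outcome. Hence $g$ extends equivariantly to the remaining linear orders, one orbit at a time.

**The smaller rule.** Keep each $\omega\in\Omega_\lambda$ independently with probability
$$p_\lambda=\min\Big\{1,\sqrt{2^{m+1}\ln N/(\beta|\Omega_\lambda|)}\Big\}.$$
A given pair of outcomes loses all its inversions with probability at most $N^{-2}$. So with probability more than $1/2$, no pair does. The expected number of functionals kept is
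$$\sum_\lambda p_\lambda|\Omega_\lambda|\le2^m\sqrt{2^{m+2}\ln N}\;\beta^{-3/4}N^{1/4}.$$
Markov's inequality and Lemma 1(3) complete the proof. □

## 5 A Matching Lower Bound

The comparisons made by a GOSR of order $K$ define at most $\binom K2$ hyperplanes. We will place pairs of nearly equal distributions around the points of an orbit, so that these hyperplanes must almost cover the orbit. The task is to find an orbit that is hard to cover.

Let $q=\lceil\sqrt m\rceil$, so that $m\le q^2\le2m$. Call a partition *boxed* if its diagram fits in a $q\times q$ square. Call a finite-dimensional orthogonal representation of $S_r$ boxed if all its irreducible constituents are. By the branching rule, this property survives restriction to smaller symmetric groups. By the hook length formula, a boxed partition $\mu$ of $r$ satisfies
$$r!/d_\mu\le(2q)^r.\tag{1}$$

From now on, $m$ is sufficiently large, $\lambda$ is a fixed boxed partition of $m$, $V=V_\lambda$ and $D=d_\lambda$. By (1), $D=N^{1/2-o(1)}$.

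**Lemma 3** *Let $w$ be the maximum, over unit vectors $u\in V$, of $\sum_{\nu\vdash m}\mathbb E_{h\in G}|\chi_\nu(h)|\langle u,hu\rangle^2$. Then $1/D\le w\le N^{-1/2+o(1)}$.*

**Proof:** The trivial character alone contributes $1/D$. For the upper bound we use an inequality that improves itself. For a conjugacy class $\Gamma$ of $S_r$ whose elements have $c$ cycles, counting fixed points, define
$$\psi(\Gamma)=q^{c-r}\sup\sum_{h\in\Gamma}\langle u,hv\rangle^2,$$
where the supremum is over unit vectors $u,v$ in boxed representations of $S_r$. Let $B$ be the maximum of $\psi(\Gamma)$ over all $0\le r\le m$ and all $\Gamma$. Then $1\le B<\infty$.

**Step 1: a bound in terms of $B$.** If $h\in S_r$ has $c$ cycles, its centralizer has size at most $r^c$, so $|\chi_\nu(h)|\le q^c$. Also $q^{2r}/r!\le e^{q^2}\le e^{2m}$. Summing over classes, every unit vector $u$ in a boxed representation satisfies
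$$\mathbb E_{h\in S_r}|\chi_\nu(h)|\langle u,hu\rangle^2\le2^mBq^r/r!\le15^mBq^{-r}.\tag{2}$$
In particular $w\le30^mBq^{-m}$. It therefore suffices to prove $B=N^{o(1)}$.

Let $\Pi_\nu=d_\nu\,\mathbb E_h\,\chi_\nu(h)\,h\otimes h$ be the projection onto the $\nu$-isotypic part of the tensor square, and let $\theta_\nu=d_\nu/q^{|\nu|}\le1$. For every integer $L\ge1$, (2) gives
$$|\Pi_\nu(u\otimes u)|^2\le\min\{1,15^mB\theta_\nu\}\le(15^mB\theta_\nu)^{1-1/L}.\tag{3}$$

**Step 2: classes with short cycles.** Suppose that $\Gamma$ has $a_\ell$ cycles of length $\ell$ for each $\ell\le L$, and no longer cycles. Fomin and Lulov [4] proved that if $h\in S_{a\ell}$ consists of $a$ cycles of length $\ell$, then every partition $\mu$ of $a\ell$ satisfies
$$|\chi_\mu(h)|\le\frac{a!\,\ell^a}{((a\ell)!)^{1/\ell}}\,d_\mu^{1/\ell}.$$
The right side is at most $e^ad_\mu^{1/\ell}=(eq)^a\theta_\mu^{1/\ell}\le(eq)^a\theta_\mu^{1/L}$.

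Restrict $V_\nu$ to $\prod_{\ell\le L}S_{a_\ell\ell}$. The sum of the squared multiplicities is at most the index of this subgroup, which is at most $L^r$. Each constituent $\bigotimes_\ell V_{\mu_\ell}$ has $\prod_\ell\theta_{\mu_\ell}\le\theta_\nu$. Therefore
$$|\chi_\nu(\Gamma)|\le(eL)^rq^c\theta_\nu^{1/L}.$$
An element of $\Gamma$ is determined by a set containing one point of each cycle, together with the images of all other points. Hence $|\Gamma|\le2^rq^{2(r-c)}$, and
$$|\Gamma|\,|\chi_\nu(\Gamma)|/d_\nu\le(2eL)^rq^{r-c}\theta_\nu^{1/L-1}.\tag{4}$$
A class sum acts as a scalar on each isotypic part, so
$$\sum_{h\in\Gamma}\langle u,hv\rangle^2=\sum_{\nu\vdash r}\frac{|\Gamma|\chi_\nu(\Gamma)}{d_\nu}\big\langle\Pi_\nu(u\otimes u),\Pi_\nu(v\otimes v)\big\rangle.$$
When we insert (3) and (4), the powers of $\theta_\nu$ cancel. Since $60e<164$, we obtain
$$\psi(\Gamma)\le(164L)^mB^{1-1/L}.\tag{5}$$

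**Step 3: removing long cycles.** Now let $\Gamma$ be arbitrary, with $k_L$ cycles longer than $L$. Let $\Gamma'$ be the class obtained by deleting those cycles. We claim that
$$\psi(\Gamma)\le4^mq^{k_L}\psi(\Gamma').\tag{6}$$
Fix the set $X$ of points in short cycles, for which there are at most $2^m$ choices, and let $Y$ be its complement. Under $S_X\times S_Y$, a boxed representation splits as $\bigoplus_\mu U_\mu\otimes V_\mu$, with all $U_\mu$ and $\mu$ boxed. Using orthonormal bases of the $V_\mu$, write $u=\sum u_{\mu i}\otimes e_{\mu i}$, and likewise for $v$. For $h_1\in S_X$, Schur orthogonality gives
$$\sum_{h_2\in S_Y}\langle u,h_1h_2v\rangle^2=\sum_\mu\frac{|Y|!}{d_\mu}\sum_{i,j}\langle u_{\mu i},h_1v_{\mu j}\rangle^2.$$
Sum over $h_1\in\Gamma'$. By (1) and $\sum|u_{\mu i}|^2=\sum|v_{\mu j}|^2=1$, the result is at most
$$(2q)^{|Y|}q^{|X|-(c-k_L)}\psi(\Gamma').$$
Summing over $X$ proves (6).

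**Step 4: choosing $L$.** Take $\Gamma$ with $\psi(\Gamma)=B$. By (5) and (6), for every $L$,
$$\ln B\le Lm\ln(656L)+Lk_L\ln q.$$
Let $L_0=\lceil\sqrt{\ln m}\rceil$. Since $\sum_{L\ge1}k_L\le m$, some $L\le L_0$ has $Lk_L\le m/H_{L_0}$. For this $L$, both terms are $o(m\ln m)$. □

Let $p$ be the largest prime not exceeding $m$, and let $t\in G$ be a $p$-cycle. Put
$$\delta=m^8\,(m-p)!\,w.$$
The prime number theorem gives $m-p=o(m)$, so $\delta=N^{-1/2+o(1)}$.

**Theorem 3** *For a generic vector $x\in V$ with $tx=x$, every affine hyperplane of $V$ contains $sx$ for fewer than $\delta N=N^{1/2+o(1)}$ permutations $s$.*

The exponent is optimal, because any $D$ points lie on an affine hyperplane.

**Proof:** Fix $S\subseteq G$ with $|S|\ge\delta N$, and write $\mathbb E_S$ for the average over $s\in S$. We will find a $t$-fixed vector $x$ whose covariance matrix
$$\mathbb E_S(sx)(sx)^{\top}-\bar x\bar x^{\top},\qquad\bar x=\mathbb E_S\,sx,$$
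is positive definite. Its determinant is then a nonzero polynomial on the fixed space of $t$. There are finitely many sets $S$, so the theorem follows.

Let $Q=\frac1p\sum_{j=0}^{p-1}t^j$ be the orthogonal projection onto that fixed space. Take $x=Qz$, where $z$ is a standard Gaussian vector in $V$. The covariance matrix equals
$$\mathbb E_S\,sQs^{-1}+\Delta-\bar x\bar x^{\top},\qquad\Delta=\mathbb E_S\,sQ(zz^{\top}-I)Qs^{-1}.$$

**The main term.** For $0<j<p$, the element $t^j$ is a $p$-cycle, whose class has size $N/(p(m-p)!)$. Every unit vector $u$ has $\sum_{h\in G}\langle u,hu\rangle^2=N/D$. By Cauchy–Schwarz,
$$\big|\mathbb E_S\langle u,st^js^{-1}u\rangle\big|^2\le\frac{p\,(m-p)!}{\delta D}\le m^{-7}.$$
The term $j=0$ contributes $I/p$. Thus $\mathbb E_S\,sQs^{-1}\succeq I/(2m)$.

**The mean vector.** Let $J=\mathbb E_S\,\mathrm{vec}(s)\mathrm{vec}(s)^{\top}$, so that $J_{ai,bj}=\mathbb E_S\,s_{ai}s_{bj}$. The corresponding average over $G$ is $I/D$. Hence $\|J\|\le1/(\delta D)\le m^{-8}$, and
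$$\mathbb E_z|\bar x|^2\le\|\mathbb E_S\,s\|_F^2\le\|J\|\le m^{-8}.$$

**The fluctuation.** Let $z'$ be an independent copy of $z$, and let $Y=\mathbb E_S\,sQzz'^{\top}Qs^{-1}$. By rotation invariance, $zz^{\top}-z'z'^{\top}$ has the same distribution as $zz'^{\top}+z'z^{\top}$. Jensen's inequality therefore gives $\mathbb E\|\Delta\|\le2\,\mathbb E\|Y\|$.

We use the following case of [1, Theorem 2.4]. If $Y_{ab}=\sum_{i,j}T_{aibj}z_iz'_j$, with all indices in $\{1,\dots,D\}$, then
$$\mathbb E\|Y\|\le C\log(2D)\,\sigma.$$
Here $C$ is universal, and $\sigma$ is the largest operator norm of the four matrices obtained from $T$ by grouping its indices into rows and columns as
$$(ai\mid bj),\quad(a\mid ibj),\quad(aij\mid b),\quad(aj\mid bi).$$
Our tensor is obtained from $J$ by applying the contraction $Q$ to the indices $i$ and $j$. So it suffices to bound the four norms for $J$. We show that each is at most $m^{-4}$.

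The first norm is $\|J\|$. The second matrix times its transpose is the partial trace of $J^2$ over $i$. We have $J^2\preceq\|J\|J$, and the partial trace of $J$ is $\mathbb E_S\,ss^{\top}=I$. So the second norm is at most $\|J\|^{1/2}$. The third is equal to the second by symmetry.

The fourth norm is the maximum of $\mathbb E_S\,\mathrm{tr}(AsA's)$ over matrices with $\|A\|_F=\|A'\|_F=1$. It is at most $\sqrt{w/\delta}\le m^{-4}$, provided that
$$\mathbb E_{h\in G}\,\big(\mathrm{tr}(AhA'h)\big)^2\le w.\tag{7}$$

To prove (7), put $X=A\otimes A$ and $X'=A'\otimes A'$. The squared trace is $\mathrm{tr}\big(X(h\otimes h)X'(h\otimes h)\big)$. Choose an orthonormal basis of $V\otimes V$ indexed by triples $(\nu,a,k)$, where $k$ labels a copy of $V_\nu$ and $a\le d_\nu$. By Schur orthogonality, the left side of (7) equals
$$\sum_\nu\frac1{d_\nu}\sum_{a,b,k,l}X_{(\nu,a,k),(\nu,b,l)}X'_{(\nu,a,l),(\nu,b,k)}\le\sum_\nu\frac{\|\Pi_\nu X\|_F\|\Pi_\nu X'\|_F}{d_\nu}.$$
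The matrix $R=AA^{\top}$ is a convex combination of matrices $uu^{\top}$ with $|u|=1$. By convexity of the square and the definition of $w$,
$$\sum_\nu\frac{\|\Pi_\nu X\|_F^2}{d_\nu}=\sum_\nu\mathbb E_h\,\chi_\nu(h)\big(\mathrm{tr}(hR)\big)^2\le w.$$
The same holds for $X'$, so Cauchy–Schwarz gives (7).

Since $\log(2D)=O(m\log m)$, we conclude that $\mathbb E(\|\Delta\|+|\bar x|^2)=O(m^{-3}\log m)$. Some $z$ therefore has $\|\Delta\|+|\bar x|^2<1/(2m)$, and its covariance matrix is positive definite. □

We can now prove the main lower bound.

**Theorem 4** *There is a neutral identifiable model, whose outcomes are the $m!$ rankings, for which every consistent GOSR has order at least $\delta^{-1/2}=(m!)^{1/4-o(1)}$.*

**Proof:** Take $x$ from Theorem 3. For each $S$ with $|S|\ge\delta N$, the set $\{sx:s\in S\}$ has positive width. So there is an $\varepsilon>0$ such that every affine hyperplane passes within distance $\varepsilon$ of $sx$ for fewer than $\delta N$ permutations $s$.

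The representation $V$ is faithful, since $m\ge5$ and $D>1$. Choose $x'$ with trivial stabilizer and $|x'-x|<\varepsilon$. For a sufficiently small nonzero $v\in V$, define
$$\pi_s(h)=\frac{1+\langle hv,sx'\rangle}{N}\qquad(s,h\in G).$$
These are positive distributions because $\sum_hhv=0$, and the model is neutral. The orbit of $v$ spans $V$, so $\pi_s$ is the image of $sx'$ under a fixed injective affine map. In particular, the model is identifiable.

Consider a consistent GOSR of order $K$. Each difference $f_i-f_j$ pulls back to an affine function on $V$, and the nonconstant ones define at most $\binom K2$ hyperplanes. By Lemma 1(2), for every $s$ one of these hyperplanes meets the segment $[sx',stx']$. Since $stx=sx$, this segment lies within $\varepsilon$ of $sx$. Each hyperplane thus serves fewer than $\delta N$ of the $N$ permutations, and $\binom K2\ge1/\delta$. □

## 6 Neutral GOSRs

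The random selection in Theorem 2 destroys the symmetry of the rule. The next theorem shows that this is necessary, and that symmetry can be costly even when estimation is easy.

**Theorem 5** *There is a neutral identifiable model, whose outcomes are the $m!$ rankings, such that:*

*(1) every consistent neutral GOSR has order at least $D=(m!)^{1/2-o(1)}$;*

*(2) some consistent GOSR has order $O(m^4\log^2m)$;*

*(3) polynomially many votes in $m$ suffice for the MLE to have error probability at most $1/m!$.*

**Proof:** **The model.** Let $\ell(s)=\|I-s\|_F/\sqrt D$, computed in $V$. This function is subadditive and invariant under conjugation and inversion. We first show that $\ell(s)\ge1/(4m)$ for $s\ne\mathrm{id}$.

Some transposition $\tau$ does not commute with $s$. Then $s\tau s^{-1}\tau$ is a 3-cycle or a double transposition, and its $\ell$-value is at most $2\ell(s)$. Every even permutation is a product of at most $2m$ of its conjugates. Since $\chi_\lambda$ has mean zero on the even permutations, one of them has $\ell$-value at least $\sqrt2$. The bound follows.

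Let $A$ be a $D\times D$ matrix of independent standard Gaussians, and put $\varphi(h)=\mathrm{tr}(A^{\top}h)/\sqrt D$. Each $\varphi(h)$ is standard Gaussian, so $\max_h|\varphi(h)|\le2\sqrt{\ln N}$ with probability $1-o(1)$. For $s\ne\mathrm{id}$, the function $A\mapsto\|(I-s)A\|_F$ is 2-Lipschitz with second moment $D^2\ell(s)^2$. By Gaussian concentration, it is at least $D/(8m)$ except with probability $e^{-\Omega(D^2/m^2)}=o(1/N)$. Fix $A$ satisfying all these bounds, and define the neutral model
$$\pi_s(h)=\frac1N\Big(1+\frac{\varphi(s^{-1}h)}{4\sqrt{\ln N}}\Big).$$

**Parts (2) and (3).** For $s\neq\mathrm{id}$, Schur orthogonality gives
$$\mathbb E_h\big(\varphi(h)-\varphi(s^{-1}h)\big)^2=\|(I-s)A\|_F^2/D^2\ge1/(64m^2).$$
Together with the bound on $|\varphi|$, this shows that all pairwise $\ell_1$ distances in the model are at least $\eta=1/(1024m^2\ln N)$. Proposition 1 gives (2).

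The Hellinger affinity of any two of the distributions is at most $e^{-\eta^2/8}$. So the MLE errs on $n$ votes with probability at most $Ne^{-n\eta^2/8}$, which gives (3).

**Part (1).** Consider a consistent neutral GOSR of order $K$. On the open positive orthant of $\mathbb R^G$, let $\iota_o$ be the indicator of the set where it outputs $o$. The rule is invariant under positive scaling and locally constant at tie-free points. So neutrality on profiles implies $\iota_{so}(sx)=\iota_o(x)$ almost everywhere.

Let $U$ be the set of vectors $z$ such that $\partial_z\iota_o=0$ on the orthant for all $o$, in the sense of distributions. Then $U$ is a $G$-invariant linear subspace containing $\ker f$. Thus $\mathbb R^G/U$ is a representation of dimension at most $K$.

Suppose that $K<D$. Then the quotient contains no copy of $V$, so $U$ contains the whole $\lambda$-isotypic part of $\mathbb R^G$. For $o\ne o'$, the vector $z=\pi_{o'}-\pi_o$ is a combination of matrix entries of $V$, and so lies in $U$. The orthant is convex, so $\mathrm{GOS}(x+z)=\mathrm{GOS}(x)$ for almost all $x$ near $\pi_o$. This contradicts Lemma 1(1). □

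## 7 Future Work

The $o(1)$ term in Theorem 4 decays slowly, and we do not know whether the worst-case order is $(m!)^{1/4}$ up to a factor $e^{O(m)}$. Our proof also gives no useful lower bound on the separation $\eta$ of the hard model, while Proposition 1 forces $\eta\le(m!)^{-1/4+o(1)}$. It remains to find an explicit hard model, and to determine the worst-case order as a function of both $m$ and $\eta$.
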